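\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mL}{\mathcal{L}}

\begin{document}
\title{Limits of Measuring Concentration of Power by Averaged Overlaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abe (2026) measures the concentration of power in a monotonic voting game by an average over pairs of minimal winning coalitions. The underlying axiom allows an average over $k$ coalitions. We ask how large $k$ must be for such an average, with an arbitrary summand, to reflect Shapley-Shubik or normalized Banzhaf power.

For fixed $\varepsilon\in(0,1/2)$, $k$ must be exponential in the number $n$ of players merely to rank every game in which one player holds at least $1-\varepsilon$ of the power under both indices above every game in which nobody holds more than $\varepsilon$ under either. This holds even among games with a veto player. For $k=\lfloor 2^{\beta n}\rfloor$, we find the limit of the least worst-case error, over all monotonic games, in approximating the sum of squared power shares. It is $\max\{0,1-4\beta^2\}/2$ for the Shapley-Shubik index. For the Banzhaf index, it is $1/2$ if $\beta<1/4$ and $0$ if $\beta>1/4$. For every fixed $k$ and $\varepsilon$, we also construct two games at the opposite extremes in which the overlaps of $k$ random minimal winning coalitions have exactly the same distribution.
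\end{abstract}

\section{Introduction}\label{SEC_INTRO}

A voting rule can be written down as the list of its minimal winning coalitions. The Deegan-Packel index is a simple average over this list. The Shapley-Shubik and Banzhaf indices can also be computed from it, by inclusion-exclusion over all its subfamilies (Kirsch and Langner, 2010; Einy and Haimanko, 2011).

Abe (2026) proposes to measure the \textit{concentration} of power by the overlap among minimal winning coalitions. The central axiom, Average (\textbf{AVE}), expresses concentration as an average over $k$-tuples of these coalitions, weighted by their Dice index. Together with three other axioms, it singles out the multiples of the sum of squared Deegan-Packel indices, for which $k=2$ suffices. Abe observes that the sum of squared Shapley-Shubik indices satisfies the other three axioms but violates \textbf{AVE}. It is nevertheless given by an overlap formula, which involves subfamilies of every size (Abe, 2026, Proposition 5.1).

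This raises the following question: Can a better overlap index or a larger $k$ bring an averaging formula into line with the two classical indices? A modest requirement would be to order correctly the cases in which both indices agree and are extreme. Call a game \textit{$\varepsilon$-concentrated} if one player holds at least $1-\varepsilon$ of the power under both indices. Call it \textit{$\varepsilon$-dispersed} if no player holds more than $\varepsilon$ under either.

This paper gives three answers, for fixed $\varepsilon\in(0,1/2)$.
\begin{itemize}
\item For every $k$, there are an $\varepsilon$-concentrated game and an $\varepsilon$-dispersed game in which the overlaps of $k$ random minimal winning coalitions have the same distribution (Proposition \ref{PROP_TWINS}).
\item An average over $k$-tuples, whatever its summand, needs $k$ exponential in the number $n$ of players to rank all $\varepsilon$-concentrated games above all $\varepsilon$-dispersed games (Proposition \ref{PROP_RANK}). For games with a veto player and $\varepsilon\leq 1/20$, our exponent is optimal up to a factor $O(\log(1/\varepsilon))$ (Proposition \ref{PROP_TIGHT}).
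\item For $k=\lfloor2^{\beta n}\rfloor$, we determine the limiting accuracy with which such an average can approximate the sum of squared Shapley-Shubik indices on all monotonic games. We do the same for the Banzhaf index when $\beta\neq1/4$ (Proposition \ref{PROP_ERROR}).
\end{itemize}
The games we construct are large, and we make no corresponding claim for weighted games.

Our approach treats an average over $k$-tuples as a polynomial of degree $k$, as in the theory of perceptrons of Minsky and Papert (1969). Closest in spirit is the work on approximate inclusion-exclusion by Linial and Nisan (1990) and Kahn, Linial, and Samorodnitsky (1996), from which we take the use of Chebyshev polynomials. Our two lemmas on polynomials are versions of results of \v{S}palek (2008), Bun and Thaler (2015), and Bouland et al.\ (2017). We prove them with the parameters we need. To our knowledge, the voting games that realize these obstructions and the resulting bounds for concentration measures are new. Fried (2026) studies the opposite question of which features of a game are invisible to semivalues such as the classical indices.

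Section \ref{SEC_PREL} collects notation and elementary estimates. Section \ref{SEC_ORDER} defines the measures we consider. Section \ref{SEC_TWINS} constructs games with identical overlaps. Section \ref{SEC_RANK} treats ranking, and Section \ref{SEC_ERROR} treats approximation. Section \ref{SEC_CONC} concludes.

\section{Preliminaries}\label{SEC_PREL}

Let $N$ be a set of $n$ players. A \textit{game} is a family $W\subseteq2^N$ of winning coalitions that is closed under taking supersets, with $\emptyset\notin W$ and $N\in W$. Its indicator function is $v_W$, and $M(W)$ is the family of its minimal members. Every nonempty family of pairwise incomparable nonempty coalitions equals $M(W)$ for exactly one game. A \textit{veto player} belongs to all winning coalitions.

Give the players independent arrival times, uniform on $[0,1]$, and let $R_p$ be the set of players who have arrived by time $p$. Write $P_W(p)=\Pr(R_p\in W)$. The Shapley-Shubik index $SS_i$ is the probability that $i$ is \textit{pivotal}, that is, that $R_p$ first wins when $i$ arrives. The normalized Banzhaf index is
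\[
Bz_i=\frac{b_i}{\sum_{j}b_j},\qquad\text{where } b_i=2^{1-n}\sum_{T\ni i}\bigl(v_W(T)-v_W(T\setminus\{i\})\bigr).
\]
Put $H_{SS}(W)=\sum_iSS_i^2$ and $H_{Bz}(W)=\sum_iBz_i^2$. Each lies between the largest share and its square. Hence both are at least $(1-\varepsilon)^2$ in an $\varepsilon$-concentrated game and at most $\varepsilon$ in an $\varepsilon$-dispersed game.

Logarithms are to base 2, and $h$ is the binary entropy function.

\begin{lemma}\label{LEM_BASIC}
Let $W$ be a game with $n\geq2$, let $i\in N$, and let $p\in[0,1]$.
\begin{itemize}
\item[(a)] $SS_i\leq P_W(p)+1-p$. Moreover, $SS_i\leq\int_0^1P_W(s)\,ds/s$, with equality if $i$ is a veto player.
\item[(b)] Let $\alpha=\min\{P_W(1/2),1-P_W(1/2)\}$. Then $\sum_jb_j\geq2\alpha\log(1/\alpha)$ and $Bz_i\leq1/\log(1/\alpha)$.
\item[(c)] Let $0$ be a veto player, and put $L_W(p)=\Pr(R_p\cup\{0\}\notin W)$. Then $1-SS_0=\int_0^1L_W(s)\,ds$, and
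\[
SS_0\geq(1-p)(1-L_W(p)),\qquad Bz_0\geq1-nL_W(1/2).
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) If $i$ is pivotal, then $R_p\in W$ or $i$ arrives after time $p$. Given that $i$ arrives at time $s$, the probability that $i$ is pivotal is at most $\Pr(R_s\cup\{i\}\in W)\leq P_W(s)/s$. Both inequalities are equalities for a veto player.

(b) The edge-isoperimetric inequality (Harper, 1964; Hart, 1976) states that at least $|A|\log(2^n/|A|)$ edges of the $n$-cube leave a nonempty vertex set $A$. Apply it to the smaller of $W$ and its complement. This gives the first claim, since $2^{n-1}b_j$ counts the boundary edges in direction $j$. Edges in one direction are disjoint, so $b_i\leq2\alpha$. The second claim follows.

(c) The claims on $SS_0$ follow from (a), since $P_W(s)=s(1-L_W(s))$ and $L_W$ is nonincreasing. The last claim follows from $b_0=1-L_W(1/2)$ and $b_j\leq L_W(1/2)$ for $j\neq0$.
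\end{proof}

\section{Measures based on averaged overlaps}\label{SEC_ORDER}

Fix $N$. We say that a real-valued measure $\mu$ has \textit{order $k$} if there are functions $K_1,K_2,\ldots:(2^N)^k\to\mathbb{R}$ such that, for every game $W$,
\begin{equation}\label{eq_order}
\mu(W)=\frac{1}{m^k}\sum_{(S_1,\ldots,S_k)\in M(W)^k}K_m(S_1,\ldots,S_k),\qquad m=|M(W)|.
\end{equation}
Axiom \textbf{AVE} is the special case
\[
K_m(S_1,\ldots,S_k)=\frac{|S_1\cap\cdots\cap S_k|}{|S_1|+\cdots+|S_k|}\bigl(\mu(u_{S_1})+\cdots+\mu(u_{S_k})\bigr),
\]
where $u_S$ is the unanimity game of $S$. In (\ref{eq_order}), the summand may be negative or arbitrarily large. It may depend on $n$, on $m$, and on the names of the players. No other axiom is imposed. For example, the sum of $k$th powers of the Deegan-Packel indices has order $k$, although it violates \textbf{AVE} for $k\geq3$.

Let $x_S=1$ if $S\in M(W)$, and $x_S=0$ otherwise. On games with a given $m$, a measure of order $k$ is a polynomial of degree at most $k$ in the variables $x_S$. Conversely, every polynomial $\sum_{|\mL|\leq k}c_{\mL}\prod_{S\in\mL}x_S$ defines a measure of order $k$. To see this, take $K_m(S_1,\ldots,S_k)=c_\emptyset+m^kc_{\mL}/s$, where $\mL=\{S_1,\ldots,S_k\}$ and $s$ is the number of surjections from $\{1,\ldots,k\}$ onto $\mL$.

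One may also combine several averages nonlinearly. To cover this possibility, draw $S_1,\ldots,S_k$ independently and uniformly from $M(W)$. The \textit{overlap profile of order $k$} is the joint distribution of the numbers $|\bigcap_{l\in I}S_l|$ for $\emptyset\neq I\subseteq\{1,\ldots,k\}$.

\section{Games with identical overlaps}\label{SEC_TWINS}

The following proposition shows that no function of $n$, $m$, and the overlap profile of a fixed order separates the two extremes.

\begin{proposition}\label{PROP_TWINS}
For every $k\geq1$ and $\varepsilon\in(0,1/2)$, there are an $\varepsilon$-concentrated game $W^+$ and an $\varepsilon$-dispersed game $W^-$ with the same players, the same number of minimal winning coalitions, and the same overlap profile of order $k$. Both games have a veto player.
\end{proposition}
\begin{proof}
Let $p=\varepsilon/2$, and choose an integer $w\geq2$ with $e^{-pw/8}\leq p^5$. By Erd\H{o}s and Hajnal (1966), for arbitrarily large $\nu$ there is a $w$-uniform hypergraph $G$ on a set $V$ of $\nu$ vertices with two properties. It has no (Berge) cycle of length at most $k$, and every set of more than $p\nu/2$ vertices contains an edge.

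List the vertices of each edge in a fixed order $u_0,\ldots,u_{w-1}$. Define hypergraphs $G^+$ and $G^-$ on $V\times\mathbb{Z}_w$ by giving this edge the following $w$ \textit{lifts}, one for each $c\in\mathbb{Z}_w$:
\[
\{(u_l,c)\mid 0\leq l<w\}\ \text{ in }G^+,\qquad\{(u_l,c+l)\mid0\leq l<w\}\ \text{ in }G^-.
\]
Any edges $e_1,\ldots,e_k$ of $G$ form a forest. The distinct ones can therefore be ordered so that each meets the union of its predecessors in at most one vertex. Proceeding in this order, we find $\phi:V\to\mathbb{Z}_w$ such that $\phi(u_l)-l$ is constant along each $e_j$. The permutation $(u,c)\mapsto(u,c+\phi(u))$ then maps the lifts of each $e_j$ in $G^+$ onto its lifts in $G^-$. Hence the intersection sizes of $k$ independent uniform edges have the same joint distribution in $G^+$ and $G^-$.

Let $N$ consist of a player $0$ and $r=\lceil p^{-2\nu}\rceil$ disjoint copies of $V\times\mathbb{Z}_w$. A minimal winning coalition of $W^\pm$ consists of $0$ and one edge of $G^\pm$ from each copy. The two games have equally many such coalitions. Their overlap profiles of order $k$ agree, because the copies contribute independently and additively to the intersection sizes.

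We now let $\nu\to\infty$. The hypergraph $G^+$ consists of $w$ disjoint copies of $G$. By the Chernoff bound, $R_p$ contains no edge of a given copy of $G^+$ with probability at most $e^{-p\nu w/8}\leq p^{5\nu}$. Thus
\[
nL_{W^+}(1/2)\leq nL_{W^+}(p)\leq(1+r\nu w)\,r\,p^{5\nu}\to0.
\]
By Lemma \ref{LEM_BASIC}(c), $W^+$ is $\varepsilon$-concentrated for large $\nu$.

Every edge of $G^-$ meets $V\times\{0\}$, and $R_{1-p}$ misses this set with probability $p^\nu$. Thus
\[
P_{W^-}(1/2)\leq P_{W^-}(1-p)\leq(1-p^\nu)^r\to0.
\]
By Lemma \ref{LEM_BASIC}(a) and (b), $W^-$ is $\varepsilon$-dispersed for large $\nu$.
\end{proof}

The fact that different coverings of one graph look alike locally is a standard source of impossibility results in distributed computing (Angluin, 1980). Here it makes a veto almost all-powerful in one game and almost worthless in the other. For $k\geq2$, Abe's measure assigns the two games exactly the same value.

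\section{The order needed for ranking}\label{SEC_RANK}

We now allow $k$ to grow with $n$.

\subsection{Three lemmas}

The first lemma provides exponentially many disjoint families, any one of which suffices to make all large coalitions win.

\begin{lemma}\label{LEM_COVER}
Fix $\gamma\in(0,1)$, and let $V$ have $\nu$ elements, where $\nu\to\infty$. There are $t=2^{(\gamma+o(1))\nu}$ pairwise disjoint families $\mF_1,\ldots,\mF_t$ of subsets of $V$, all these subsets having the same size, such that every $T\subseteq V$ with $|T|\geq\gamma\nu$ contains a member of each $\mF_j$.
\end{lemma}
\begin{proof}
Let $q=\lceil\gamma\nu\rceil$, $b=\binom{q}{\lfloor q/2\rfloor}$, and $t=\lfloor b/(2\nu)\rfloor$. Assign each set of size $\lfloor q/2\rfloor$ to one of the $t$ families, independently and uniformly. A given $T$ contains no member of a given family with probability at most $(1-1/t)^b\leq e^{-2\nu}$. There are at most $4^\nu<e^{2\nu}$ pairs $(T,j)$, so some assignment works.
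\end{proof}

The second lemma is a dual form of the lower bound of Nisan and Szegedy (1994) for approximating a disjunction. The choice of nodes in its proof follows \v{S}palek (2008) and Bun and Thaler (2015).

\begin{lemma}\label{LEM_DUAL}
Let $k\geq1$, $\eta\in(0,1)$, and $t\geq8k^2/\eta$. There are probability distributions $A$ and $B$ on $\{0,1\}^t\setminus\{0\}$ such that every polynomial $P$ of degree at most $k$ satisfies
\[
\E_AP=(1-\eta)P(0)+\eta\,\E_BP.
\]
\end{lemma}
\begin{proof}
The average of $P$ over vectors with $z$ ones is a polynomial $Q(z)$ of degree at most $k$. It therefore suffices to find distributions on $\{1,\ldots,t\}$ that satisfy the identity for every such $Q$.

Let $r=\lceil7/\eta\rceil\leq8/\eta$, and consider the $k+2$ nodes $0,1,r,4r,\ldots,k^2r$, which lie in $[0,t]$. Let $\omega(z)$ be proportional to $1/\prod_{z'\neq z}(z-z')$, where $z$ and $z'$ range over the nodes, and normalize so that $\omega(0)=1$. By Lagrange interpolation, $\sum_z\omega(z)Q(z)=0$. We have $\omega(1)<0$ and
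\[
|\omega(j^2r)|=\frac{1}{j^2r-1}\prod_{\substack{1\leq i\leq k\\ i\neq j}}\frac{i^2}{|i^2-j^2|}
=\frac{1}{j^2r-1}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\leq\frac{2}{j^2(r-1)}.
\]
These terms sum to at most $7/r\leq\eta$. Hence the positive part of $\omega$ has mass $1$ at $0$ and mass $s\leq\eta$ elsewhere. The negative part has mass $1+s$ and avoids $0$. Dividing by $1+s$ gives the identity with $s/(1+s)$ in place of $\eta$. Mixing both sides with a suitable multiple of the point mass at $1$ raises this coefficient to $\eta$.
\end{proof}

The third lemma concerns signs only. It is a version of the lower bound of Bouland et al.\ (2017) for a gapped conjunction, which extends that of Minsky and Papert (1969). We need it for a very small fraction of nonzero blocks.

\begin{lemma}\label{LEM_SIGN}
Let $k\geq1$, $a\geq8k$, and $t\geq8ak$. Let $P$ be a polynomial of degree at most $k$ in $a$ blocks of $t$ binary variables. Suppose that $P\leq0$ whenever at most $8k$ blocks are nonzero. Then $P\leq0$ at some point at which all blocks are nonzero.
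\end{lemma}
\begin{proof}
Take $A$ and $B$ from Lemma \ref{LEM_DUAL} with $\eta=k/a$. Let $Q(j)$ be the expectation of $P$ when $j$ uniformly chosen blocks are drawn independently from $B$ and the others are zero. A monomial involving $d$ blocks contributes a multiple of $\binom{j}{d}$, so $Q$ is a polynomial of degree at most $k$.

Now draw all blocks independently from $A$, so that all are nonzero. Applying Lemma \ref{LEM_DUAL} to one block at a time shows that the expectation of $P$ is $\E Q(X)$, where $X$ is binomial with parameters $a$ and $\eta$. It suffices to show that $\E Q(X)\leq0$.

Let $\Delta=\max\{|Q(j)|\mid j=0,\ldots,k\}$. The probability $\Pr(X=j)$ is nondecreasing for $0\leq j\leq k$, and $\Pr(X=0)=(1-\eta)^a\geq4^{-k}$. Since $Q(j)\leq0$ for $j=0,\ldots,8k$, these values contribute at most $-4^{-k}\Delta$ to $\E Q(X)$.

For an integer $z>k$, Lagrange interpolation at $0,\ldots,k$ gives
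\[
|Q(z)|\leq\Delta\sum_{j=0}^k\binom{z}{j}\binom{z-j-1}{k-j}\leq\Delta\,2^k\binom{z}{k}\leq\Delta\,2^{k+z}.
\]
Hence the values $z>8k$ contribute at most
\[
\Delta\,2^{k-8k}\,\E4^X=\Delta\,2^{-7k}(1+3\eta)^a\leq\Delta\,2^{-7k}e^{3k}\leq4^{-k}\Delta.
\]
Adding the two contributions completes the proof.
\end{proof}

\subsection{An exponential lower bound}

\begin{proposition}\label{PROP_RANK}
Fix $\varepsilon\in(0,1/2)$, and let $c=\varepsilon^2/(40\log(1/\varepsilon))$. For all sufficiently large $n$ and every measure $\mu$ of order $k\leq2^{cn}$ on $n$ players, there are an $\varepsilon$-concentrated game $W^+$ and an $\varepsilon$-dispersed game $W^-$, both with a veto player, such that
\[
\mu(W^+)\leq\mu(W^-).
\]
If concentration and dispersion are required only for the Banzhaf index, the same holds for every fixed $c\in(0,1/5)$.
\end{proposition}
\begin{proof}
Fix $0<\gamma<1/2<\gamma'<1$, and define
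\[
g=\gamma'h(\gamma/\gamma'),\qquad\xi=\frac{\gamma}{2h(\gamma)+\gamma-g},\qquad\kappa=\xi\,(h(\gamma)-g).
\]
Differentiating $s\mapsto s\,h(\gamma/s)$ gives
\begin{equation}\label{eq_gap}
h(\gamma)-g=\int_{\gamma'}^1\log\frac{s}{s-\gamma}\,ds\geq(1-\gamma')\gamma.
\end{equation}
Thus $0<\xi<1$ and $\kappa>0$. We assume that $c<\kappa$, and we choose $\gamma$ and $\gamma'$ accordingly at the end.

We first construct the games. Partition $N$ into $\{0\}$, $U$, $V$, and $Z$, with $|U|=\lfloor\xi n\rfloor$ and $|Z|=\lfloor\sqrt n\rfloor$. Let $C_1,\ldots,C_a$ be all subsets of $U$ of size $q=\lceil\gamma|U|\rceil$. Let $\mF_1,\ldots,\mF_t$ be given by Lemma \ref{LEM_COVER} for $V$ and $\gamma$. Then
\[
a=2^{(\xi h(\gamma)+o(1))n},\qquad t=2^{((1-\xi)\gamma+o(1))n}.
\]
The definition of $\xi$ gives $(1-\xi)\gamma-\xi h(\gamma)=\kappa$, and clearly $\xi h(\gamma)\geq\kappa$. Hence $a\geq8k$ and $t\geq8ak$ for large $n$.

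Let $y=(y_{lj})$ consist of $a$ blocks of $t$ binary variables. For every $l$, every $j$, and every $S\in\mF_j$, put into $M(W_y)$ the coalition
\[
\begin{cases}
\{0\}\cup C_l\cup S&\text{if }y_{lj}=1,\\
\{0\}\cup C_l\cup S\cup Z&\text{if }y_{lj}=0.
\end{cases}
\]
The sets $C_l\cup S$ are distinct and of equal size, so these coalitions are pairwise incomparable. Their number does not depend on $y$. Each variable $x_T$ equals $0$, some $y_{lj}$, or some $1-y_{lj}$. Therefore $\mu(W_y)$ is a polynomial of degree at most $k$ in $y$.

Suppose that all blocks of $y$ are nonzero. Then player $0$ wins together with any $\gamma|U|$ or more members of $U$ and any $\gamma|V|$ or more members of $V$. By the Chernoff bound,
\begin{equation}\label{eq_plus}
L_{W_y}(p)\leq e^{-\Omega(n)}\qquad\text{for every fixed }p>\gamma.
\end{equation}

Suppose instead that at most $8k$ blocks are nonzero. Then every winning coalition contains $Z$ or one of at most $8k$ specified sets $C_l$. Given that $|R_p\cap U|=z\leq\gamma'|U|$, the probability that $R_p$ contains a specified $C_l$ is $\binom{z}{q}/a\leq2^{(-\kappa+o(1))n}$. Hence
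\begin{equation}\label{eq_minus}
P_{W_y}(p)\leq p^{|Z|}+e^{-\Omega(n)}+8k\,2^{(-\kappa+o(1))n}\to0\qquad\text{for every fixed }p<\gamma'.
\end{equation}
Both estimates are uniform in $y$.

Let $W^-$ maximize $\mu(W_y)$ over all $y$ with at most $8k$ nonzero blocks. Apply Lemma \ref{LEM_SIGN} to $\mu(W_y)-\mu(W^-)$. It yields $W^+=W_y$, with all blocks nonzero, such that $\mu(W^+)\leq\mu(W^-)$. Use (\ref{eq_plus}) and (\ref{eq_minus}) at $p=1/2$. By Lemma \ref{LEM_BASIC}, $Bz_0\to1$ in $W^+$ and $\max_iBz_i\to0$ in $W^-$. As $\gamma$ and $\gamma'$ tend to $1/2$, we have $g\to0$ and $\kappa\to1/5$. This proves the claim for the Banzhaf index.

For the first claim, take $\gamma=\varepsilon/2$ and $\gamma'=1-\varepsilon/2$. Since $h(\gamma)\leq\gamma\log(e/\gamma)$, we have
\[
2h(\gamma)+\gamma\leq\gamma\,(2\log(1/\varepsilon)+6)\leq8\gamma\log(1/\varepsilon).
\]
Together with (\ref{eq_gap}), this gives $\kappa\geq\varepsilon^2/(32\log(1/\varepsilon))>c$. Now use (\ref{eq_plus}) at $p=3\varepsilon/4$ and (\ref{eq_minus}) at $p=1-3\varepsilon/4$. For large $n$, Lemma \ref{LEM_BASIC} gives $SS_0\geq1-\varepsilon$ in $W^+$ and $\max_iSS_i\leq\varepsilon$ in $W^-$.
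\end{proof}

Proposition \ref{PROP_RANK} is ordinal, so no increasing transformation of the measure avoids it. It also applies to a ratio $\mu_1/\mu_2$ of measures of order $k$ with $\mu_2>0$. In that case, apply Lemma \ref{LEM_SIGN} to $\mu_1-\lambda\mu_2$, where $\lambda$ is the largest ratio over $y$ with at most $8k$ nonzero blocks.

\subsection{The dependence on $\varepsilon$}

The next proposition shows that, for games with a veto player, the factor $\varepsilon^2$ in the exponent cannot be improved.

\begin{proposition}\label{PROP_TIGHT}
Fix $\varepsilon\in(0,1/20]$. For all sufficiently large $n$, there is a measure of order $k=\lfloor2^{90\varepsilon^2n}\rfloor$ that is positive on every $\varepsilon$-concentrated game with a veto player and zero on every $\varepsilon$-dispersed game with a veto player.
\end{proposition}
\begin{proof}
Let $\mu(W)$ be the number of games $W'$ with $M(W')\subseteq M(W)$, $|M(W')|\leq k$, and $\int_0^1P_{W'}(s)\,ds/s>\varepsilon$. This is a polynomial of degree at most $k$ in the variables $x_S$.

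Let $W$ have a veto player $0$. If $W$ is $\varepsilon$-dispersed, then $\mu(W)=0$ by Lemma \ref{LEM_BASIC}(a), since $P_{W'}\leq P_W$.

Suppose that $W$ is $\varepsilon$-concentrated. By Lemma \ref{LEM_BASIC}(a), player $0$ has the largest Shapley-Shubik index. Hence $\int_0^1L_W(s)\,ds\leq\varepsilon$, and so $L_W(2\varepsilon)\leq1/2$. Let $R$ and $T$ be independent random subsets of $N\setminus\{0\}$ that contain each player independently with probabilities $1-10\varepsilon$ and $4\varepsilon$, respectively. Put
\[
\psi(R)=\Pr\bigl((T\cap R)\cup\{0\}\in W\mid R\bigr).
\]
Since $4\varepsilon(1-10\varepsilon)\geq2\varepsilon$, we have $\E\psi(R)\geq1/2$. Thus, with probability at least $1/3-o(1)$, both $\psi(R)\geq1/4$ and $n-1-|R|\leq11\varepsilon n$. For every such $R$,
\[
\Pr\bigl(T\subseteq R\text{ and }T\cup\{0\}\in W\mid R\bigr)=(1-4\varepsilon)^{n-1-|R|}\,\psi(R)\geq\tfrac14\,2^{-88\varepsilon^2n}.
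\]
Draw $k$ independent copies of $T$. Whenever $T\cup\{0\}$ wins, select a minimal winning coalition inside it. With probability at least $1/3-o(1)$, the set $R\cup\{0\}$ contains a selected coalition. Hence some outcome of the draws generates a game $W'$ with $1-L_{W'}(1-10\varepsilon)\geq1/4$. By Lemma \ref{LEM_BASIC}(c), $SS_0\geq10\varepsilon/4>\varepsilon$ in $W'$. Therefore $\mu(W)>0$.
\end{proof}

\section{The best attainable accuracy}\label{SEC_ERROR}

Let $e_{SS}(n,k)$ be the infimum, over measures $\mu$ of order $k$, of $\max_W|\mu(W)-H_{SS}(W)|$, where $W$ ranges over all games on $n$ players. Define $e_{Bz}(n,k)$ in the same way. The constant measure $1/2$ shows that both are at most $1/2$. The following proposition determines how much can be gained over this constant.

\begin{proposition}\label{PROP_ERROR}
Fix $\beta>0$, and let $k=\lfloor2^{\beta n}\rfloor$. Then
\[
\lim_{n\to\infty}e_{SS}(n,k)=\frac{\max\{0,\,1-4\beta^2\}}{2},\qquad
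\lim_{n\to\infty}e_{Bz}(n,k)=
\begin{cases}
1/2&\text{if }\beta<1/4,\\
0&\text{if }\beta>1/4.
\end{cases}
\]
\end{proposition}
\begin{proof}
We first prove the lower bounds. We may assume that $\beta<1/2$. Fix $2\beta<\gamma<\gamma'<1$. Partition $N$ into $\{0\}$, $V$, $Z$, and $Z'$, with $|Z|=|Z'|=\lfloor\sqrt n\rfloor$. Take $\mF_1,\ldots,\mF_t$ from Lemma \ref{LEM_COVER} for $V$ and $\gamma$. Then $\eta:=8k^2/t$ tends to $0$.

For $y\in\{0,1\}^t$, let $M(W_y)$ consist of $\{0\}$ and the following coalitions. For every $j$, every $S\in\mF_j$, and every $T\subseteq Z'$ of size $\lceil\gamma'|Z'|\rceil$, include
\[
\begin{cases}
S\cup T&\text{if }y_j=1,\\
S\cup T\cup Z&\text{if }y_j=0.
\end{cases}
\]
As before, these coalitions are pairwise incomparable and their number does not depend on $y$. Thus $\mu(W_y)$ is a polynomial of degree at most $k$ in $y$ for every $\mu$ of order $k$.

If $y=0$, every winning coalition without player $0$ contains $Z$. Hence $SS_0\geq1-1/(|Z|+1)$, $b_0\geq1-2^{-|Z|}$, and $b_i\leq2^{1-|Z|}$ for $i\neq0$. Both $H_{SS}(W_0)$ and $H_{Bz}(W_0)$ therefore tend to $1$.

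Now let $y\neq0$. Let $\tau$ be the first time at which $\lceil\gamma'|Z'|\rceil$ members of $Z'$ have arrived. Then $\tau\to\gamma'$ in probability. With probability $1-o(1)$, at least $\gamma|V|$ members of $V$ arrive before $\tau$. In that event, player $0$ is pivotal if it arrives before $\tau$, and otherwise a member of $Z'$ is pivotal. Thus $SS_0\to\gamma'$, and the total index of $V\cup Z$ tends to $0$. The members of $Z'$ are symmetric, so each has index at most $1/|Z'|$. It follows that $H_{SS}(W_y)\to\gamma'^2$, uniformly in $y\neq0$.

If $\mu$ approximates $H_{SS}$ within $\delta$, Lemma \ref{LEM_DUAL} gives
\[
\gamma'^2+\delta+o(1)\ \geq\ \E_A\mu(W_y)\ =\ (1-\eta)\mu(W_0)+\eta\,\E_B\mu(W_y)\ \geq\ 1-\delta-o(1).
\]
Letting $\gamma'$ decrease to $2\beta$ proves the lower bound for $e_{SS}$.

If $\beta<1/4$, choose $\gamma'<1/2$. Then $P_{W_y}(1/2)\to1$ uniformly in $y\neq0$, so $H_{Bz}(W_y)\to0$ by Lemma \ref{LEM_BASIC}(b). The same computation, with $0$ in place of $\gamma'^2$, gives $e_{Bz}\geq1/2-o(1)$.

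\medskip
We next prove the upper bounds. Fix $0<\gamma<\min\{2\beta,1\}$, and put $d=\lfloor\gamma n\rfloor$, $t=2^d$, and $D=\lceil n\sqrt t\rceil$. For large $n$, we have $2n^5D\leq k$. For $|T|\leq d$, the sum $Y_T=\sum_{S\subseteq T}x_S$ is zero if $T$ loses and lies in $[1,t]$ if $T$ wins. Let $\mathcal{T}_D$ be the Chebyshev polynomial of degree $D$, and define
\[
\tilde v(T)=1-\mathcal{T}_D\Bigl(\frac{t+1-2Y_T}{t-1}\Bigr)\Big/\mathcal{T}_D\Bigl(\frac{t+1}{t-1}\Bigr).
\]
We have $|\mathcal{T}_D|\leq1$ on $[-1,1]$, and the denominator is at least $\frac12\bigl(\frac{\sqrt t+1}{\sqrt t-1}\bigr)^D\geq\frac12e^{2n}$. Hence
\begin{equation}\label{eq_cheb}
|\tilde v(T)-v_W(T)|\leq2e^{-2n}\qquad\text{whenever }|T|\leq d.
\end{equation}

\noindent\textbf{Shapley-Shubik.} Let $\rho=d/n$ and
\[
\sigma_i=\sum_{T\ni i,\ |T|\leq d}\frac{(|T|-1)!\,(n-|T|)!}{n!}\bigl(v_W(T)-v_W(T\setminus\{i\})\bigr).
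\]
Without the restriction on $|T|$, this sum is $SS_i$, and the coefficients for each size total $1/n$. Hence $\max\{0,SS_i-1+\rho\}\leq\sigma_i\leq SS_i$. We claim that
\[
SS_i^2-\sigma_i^2\leq(1-\rho^2)\,SS_i.
\]
If $SS_i\leq1-\rho$, the left side is at most $(1-\rho)SS_i$. Otherwise, it is at most $(1-\rho)(2SS_i-1+\rho)\leq(1-\rho)(1+\rho)SS_i$, because $SS_i\leq1$. Summing over $i$ gives
\[
0\leq H_{SS}-\sum_i\sigma_i^2\leq1-\rho^2.
\]
Let $\tilde\sigma_i$ be $\sigma_i$ with $\tilde v$ in place of $v_W$. The polynomial $\sum_i\tilde\sigma_i^2+(1-\rho^2)/2$ has degree at most $2D\leq k$. By (\ref{eq_cheb}), it approximates $H_{SS}$ within $(1-\gamma^2)/2+o(1)$. Letting $\gamma$ increase to $\min\{2\beta,1\}$ proves the upper bound.

\medskip
\noindent\textbf{Banzhaf.} Let $\beta>1/4$, and take $\gamma>1/2$. Define $\tilde b_i$ by restricting the sum for $b_i$ to $|T|\leq d$ and replacing $v_W$ by $\tilde v$. By (\ref{eq_cheb}) and the Chernoff bound, $|\tilde b_i-b_i|\leq e^{-\Omega(n)}$.

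It remains to replace the normalization by a polynomial. Let $u=\sum_ib_i/(2n)\in(0,1/2]$ and $\Gamma(u)=\sum_{j=0}^{n^5-1}(1-u^2)^j$. Then
\[
F:=\frac{\Gamma(u)}{4n^2}\sum_ib_i^2=H_{Bz}\cdot\bigl(1-(1-u^2)^{n^5}\bigr).
\]
If $\sum_ib_i\geq1/n$, then $(1-u^2)^{n^5}\leq e^{-n/4}$. Otherwise, Lemma \ref{LEM_BASIC}(b) gives $\alpha\leq1/n$ and hence $H_{Bz}\leq1/\log n$. In both cases $|F-H_{Bz}|=o(1)$, uniformly in $W$.

On $[-1,1]$, we have $|\Gamma|\leq n^5$ and $|\Gamma'|\leq2n^{10}$. Replacing every $b_i$ by $\tilde b_i$ therefore changes $F$ by $o(1)$. The result is a polynomial of degree at most $2n^5D\leq k$. This completes the proof.
\end{proof}

The proof gives the bounds an interpretation. In the worst case, an average of order $2^{\beta n}$ can tell which coalitions with fewer than about $2\beta n$ members win, and it can tell little more. The Banzhaf index is governed by coalitions of size about $n/2$, so its error falls abruptly. The Shapley-Shubik index weights all sizes equally, so its error falls gradually. Table \ref{TBL_ERROR} illustrates the difference.

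\begin{table}[htbp]
\centering
\caption{Limit of the least worst-case error at order $\lfloor2^{\beta n}\rfloor$}\label{TBL_ERROR}
\begin{tabular}{c|ccccc}
\hline
$\beta$&0.1&0.2&0.3&0.4&0.5\\
\hline
$e_{SS}$&0.48&0.42&0.32&0.18&0\\
$e_{Bz}$&0.50&0.50&0&0&0\\
\hline
\end{tabular}
\end{table}

In particular, consider cutting Abe's formula for $H_{SS}$ down to terms that involve at most $2^{\beta n}$ coalitions, with $\beta<1/2$. However the remaining terms are reweighted, the worst-case error stays bounded away from zero. Note that the measures in the upper bounds have the form (\ref{eq_order}) with summands that depend on $n$ and $m$. We do not claim that they satisfy \textbf{AVE} itself.

\section{Conclusion}\label{SEC_CONC}

On the domain of all monotonic games, the conflict between \textbf{AVE} and the classical indices persists for every overlap index and without Abe's other axioms. Any average over subexponentially many minimal winning coalitions fails, in large games, to rank some near-dictatorship above some game with dispersed power.

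Restricting the domain can remove the conflict. Consider weighted games whose players are numbered by nonincreasing weight. The shortest winning initial segment of a winning coalition $T$ is minimal winning, and no other initial segment is (cf.\ Ball and Provan, 1988). Hence $v_W(T)$ is the sum of $x_S$ over the initial segments $S$ of $T$, and $H_{SS}$ has order 2 on this class. It would be useful to know which larger classes admit a bounded order.

The exact exponent for ranking also remains open. For the Banzhaf index and $\varepsilon\leq1/3$, Propositions \ref{PROP_RANK} and \ref{PROP_ERROR} place it between $1/5$ and $1/4$.

\begin{thebibliography}{99}
\small
\bibitem{abe} Abe, T. (2026). Measuring concentration of power in approval voting games. arXiv:2606.05655.
\bibitem{ang} Angluin, D. (1980). Local and global properties in networks of processors. \textit{Proceedings of STOC}, 82--93.
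\bibitem{bp} Ball, M. O., and Provan, J. S. (1988). Disjoint products and efficient computation of reliability. \textit{Operations Research} 36, 703--715.
\bibitem{bchtv} Bouland, A., Chen, L., Holden, D., Thaler, J., and Vasudevan, P. N. (2017). On the power of statistical zero knowledge. \textit{Proceedings of FOCS}. arXiv:1609.02888.
\bibitem{bt} Bun, M., and Thaler, J. (2015). Dual lower bounds for approximate degree and Markov-Bernstein inequalities. \textit{Information and Computation} 243, 2--25.
\bibitem{eh11} Einy, E., and Haimanko, O. (2011). Characterization of the Shapley-Shubik power index without the efficiency axiom. \textit{Games and Economic Behavior} 73, 615--621.
\bibitem{eh66} Erd\H{o}s, P., and Hajnal, A. (1966). On chromatic number of graphs and set-systems. \textit{Acta Mathematica Academiae Scientiarum Hungaricae} 17, 61--99.
\bibitem{fried} Fried, M. (2026). What semivalues cannot see: The information content of anonymous marginal values. arXiv:2607.07013.
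\bibitem{harper} Harper, L. H. (1964). Optimal assignments of numbers to vertices. \textit{Journal of SIAM} 12, 131--135.
\bibitem{hart} Hart, S. (1976). A note on the edges of the $n$-cube. \textit{Discrete Mathematics} 14, 157--163.
\bibitem{kls} Kahn, J., Linial, N., and Samorodnitsky, A. (1996). Inclusion-exclusion: Exact and approximate. \textit{Combinatorica} 16, 465--477.
\bibitem{kl} Kirsch, W., and Langner, J. (2010). Power indices and minimal winning coalitions. \textit{Social Choice and Welfare} 34, 33--46.
\bibitem{ln} Linial, N., and Nisan, N. (1990). Approximate inclusion-exclusion. \textit{Combinatorica} 10, 349--365.
\bibitem{mp} Minsky, M., and Papert, S. (1969). \textit{Perceptrons}. MIT Press.
\bibitem{ns} Nisan, N., and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. \textit{Computational Complexity} 4, 301--313.
\bibitem{spalek} \v{S}palek, R. (2008). A dual polynomial for OR. arXiv:0803.4516.
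\end{thebibliography}

\end{document}
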